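# Short Attention Spans Do Not Escape Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the minimax rate at which a Transformer, viewed as a finite-state predictor, approaches its limiting test loss when the order $l$ of the source exceeds the attention span $k$. For uniformly random binary inputs, we determine this rate up to absolute constants for every state function and every sample size $n\ge l$. When the state is the whole span, the rate is $\min\{1,(2^k+\lambda)/n\}$, where $\lambda=\max\{1,\lceil l-\log_2 n\rceil\}$. For other state functions, $\lambda$ can multiply the number of states. Hence no training method attains the rate $O(|\mathcal S|/n)$ stated by Basu, Choraria and Varshney uniformly in $l$.

## 1 Introduction

Predicting text from a few preceding symbols goes back to Shannon (1951), and finite-state predictors are a standard benchmark in universal prediction (Merhav & Feder, 1998). Basu et al. (2023) bring Transformers into this theory. They treat the attention layers as a state function with span $k$ and range $\mathcal S$, and fit the output probabilities by counting. Their Theorem 3.1 states that the test loss approaches a conditional entropy with error $O(|\mathcal S|/n)$, whether or not $k$ reaches the order $l$ of the source. For $l>k$, their argument treats the labels in each state as independent, although these labels share inputs outside the span.

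Sharp log-loss rates are known for independent samples (Braess & Sauer, 2004) and for Markov sources that belong to the fitted model (Hao et al., 2018; Han et al., 2023). Recent work on finite-memory sources also fits a model that contains the source (Bondaschi & Gastpar, 2026; Skorski, 2026). Otherwise, bounds usually pay for a mixing time (Yu, 1994; Kavian et al., 2026). Here, with independent inputs, keeping every $l$th label gives $O(|\mathcal S|\,l/n)$. Nagaraj et al. (2020) show that such a factor is necessary for least squares on worst-case Markov chains. Ziemann et al. (2024) replace it by a variance term for empirical risk minimization with square loss. Closest in spirit, Chen et al. (2020) estimate the mean of worst-case values collected by a known random process. To our knowledge, none of these results determines the optimal rate for $l>k$.

We determine it for the inputs used in the synthetic experiments of Basu et al. In summary, we define an effective number of states $K$ and prove that the minimax error is of order $K/n$ for every state function. We extend this to Markov inputs when the memory is long, and evaluate $K$ for the identity, for aggregation, and for the worst state function of a given size. Finally, we show that counting is suboptimal by an unbounded factor on one of their own datasets.

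## 2 Definitions and Preliminaries

### 2.1 Finite-State Predictors and Transformers

Fix $1\le k\le l\le n$. Except in Thm. 3.3, the inputs $(x_i)_{i\in\mathbb Z}$ are independent fair bits. The *window* at time $i$ is $W_i=(x_{i-l+1},\dots,x_i)$, with law $P$ on $\Omega=\{0,1\}^l$. The windows form a stationary Markov chain, both forward and backward in time. We write $P\psi=\mathbb E\psi(W_0)$.

A predictor consists of a state function $s_i=\bar g(x_{i-k+1},\dots,x_i)$ with range $\mathcal S$, and probabilities $f=(f_s)_{s\in\mathcal S}$ for the label 1. Following Basu et al., $\bar g$ models the embedding and attention layers and $f$ models the output layer. For a deep network, $k$ is the total receptive field. Let $\Omega_s$ be the set of windows with state $s$, and let $\pi_s=P(\Omega_s)$.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and absolute. Logarithms without a base are natural.

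### 2.2 Bursts

Define the *residual memory*
$$\lambda=\max\{1,\lceil l-\log_2n\rceil\}.$$
For nonempty $A\subseteq\Omega$, put
$$\operatorname{hit}(A)=\mathbb P(W_i\in A\text{ for some }1\le i\le\lambda),\qquad \beta(A)=\frac{\lambda P(A)}{\operatorname{hit}(A)},$$
and let $\operatorname{hit}(\emptyset)=0$. The *burst size* $\beta(A)$ is the expected number of visits to $A$ in $\lambda$ steps, given that there is at least one. It is a version of the mean clump size of Aldous (1989). The definition gives
$$\max\{1,\lambda P(A)\}\le\beta(A)\le\lambda.\tag{1}$$

## 3 Performance Limits of Short-Span Transformers

### 3.1 The effective number of states

A set visited in bursts of size $t$ can have probability of order $t/n$ and still be absent from the training data. This motivates the definitions
$$\tau_s=\max_{\emptyset\ne A\subseteq\Omega_s}\min\{nP(A),\,\beta(A)\},\qquad K=\sum_{s\in\mathcal S}\tau_s .$$
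By (1) and $\lambda\le n$,
$$\max\Big\{\lambda,\ \sum_s\min\{n\pi_s,1\}\Big\}\le K\le\min\{n,\ |\mathcal S|\lambda\}.\tag{2}$$

### 3.2 Theoretical Limits

**Dataset.** An order-$l$ source is a function $\phi:\Omega\to[0,1]$. Given the inputs, the labels $y_i\sim\operatorname{Ber}(\phi(W_i))$ are independent. The training data are $y_1,\dots,y_n$ and the inputs up to time $n$.

**Loss criterion.** Let $p_s=\mathbb P(y_0=1\mid s_0=s)$. The stationary test loss of $f$ exceeds its optimal value $H(y_0\mid s_0)$ by
$$\mathcal E(f)=\sum_s\pi_sD(p_s\|f_s),$$
where $D$ is binary relative entropy.

**Estimator.** A learner is any map, possibly randomized, from training data to $f$. It may depend on $\bar g$, $l$ and the input law. The minimax error is
$$R_n(\bar g,l)=\inf_{\text{learners}}\ \sup_\phi\ \mathbb E\,\mathcal E(f).$$

We first give the achievable rate and then its converse. The proofs appear in Appendix A.

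**Theorem 3.1.** *For every state function and all $k\le l\le n$, we have $R_n(\bar g,l)\le CK/n$.*

**Theorem 3.2.** *For every state function and all $k\le l\le n$, we have $R_n(\bar g,l)\ge cK/n$.*

When the memory is long, the inputs need not be uniform, binary or independent.

**Theorem 3.3.** *Let the inputs be a stationary Markov chain on a finite alphabet, with kernel $T$ and stationary law $\nu>0$. Let $\rho=\max_{a,b}T(a,b)$, and suppose that*
$$\rho^{\,l}\le n^{-6},\qquad \max_{a,b}\left|\frac{T^l(a,b)}{\nu(b)}-1\right|\le\frac12 .$$
*Define $K$ with $\lambda=l$, over the windows of positive probability. Then $R_n(\bar g,l)\asymp K/n$ for every state function.*

### 3.3 Understanding the limits

We return to fair bits. The results of this subsection are proved in Appendix B.

**Corollary 3.4.**

*(a) For the identity on the last $k$ inputs,*
$$R_n\asymp\min\Big\{1,\frac{2^k+\lambda}{n}\Big\}.$$

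*(b) For aggregation, $s_i=x_{i-k+1}+\dots+x_i$, and $n\ge2^k$,*
$$R_n\asymp\frac{k\sqrt{\min\{k,\lambda\}}+\lambda}{n}.$$

*(c) Let $1\le S\le2^k$ be an integer and put $\kappa=1+k-\log_2S$. Over state functions with span $k$ and at most $S$ states,*
$$\max_{\bar g}R_n\asymp\min\Big\{1,\frac{S\min\{\kappa,\lambda\}+\lambda}{n}\Big\}.$$

The lower bound in (a) covers every predictor that depends on the last $k$ inputs, whatever its architecture and however all its weights are trained. In particular, it covers training with augmented data. It also shows that reducing the span below $\log_2\lambda$ no longer improves the order of convergence.

Memory costs an additive term in (a), whereas in (c) it costs the full factor $\lambda$ once $\kappa\ge\lambda$. Thus the number of states does not even rank convergence rates correctly. For example, take $n=2^k$ and $l=2k$. Aggregation has $k+1$ states and error of order $k^{3/2}/n$. The last $\lfloor\frac54\log_2k\rfloor$ inputs give more states, but error only of order $k^{5/4}/n$. Each error is measured from the predictor's own limit.

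Each doubling of the data lowers $\lambda$ by one until it reaches 1. By (2), the rate $O(|\mathcal S|/n)$ is achievable for every state function once $n\ge2^l$. Counting does not achieve it even then. Consider the dataset MarkovBoolSum of Basu et al., in which $y_i=1$ exactly when $W_i$ has at least $l/2$ ones.

**Proposition 3.5.** *Let $l\ge12k$ and fix $\alpha\ge0$. Let $f_s=(N(1;s)+\alpha)/(N(s)+2\alpha)$, where $N(s)$ counts training visits to $s$ and $N(1;s)$ counts those with label 1. On MarkovBoolSum, every state function satisfies*
$$\liminf_{n\to\infty}n\,\mathbb E\,\mathcal E(f)\ge l/24 .$$

The learner of Thm. 3.1 uses $l$, and this knowledge cannot be removed at constant cost.

**Proposition 3.6.** *Let $|\mathcal S|=1$ and $a>0$. If a learner has expected error at most $a/n$ on the source $\phi\equiv0$, then on some order-$l$ source its expected error is at least $c(\lambda/n)\log(c\lambda/a)$.*

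## 4 Conclusion

When the source has a longer memory than the predictor, the worst-case convergence rate is set by the probability that can stay hidden from the training data within each state. We computed this quantity up to constants and gave a learner that matches it. Our results concern binary labels and a known input law. The sharp dependence on vocabulary size and the exact price of not knowing $l$ remain open.

## A Proofs

Write $d(a\|b)=a\log(a/b)-a+b$. We use
$$0\le d(a\|b)\le\frac{(a-b)^2}{b},\qquad D(p\|f)=d(p\|f)+d(1-p\|1-f).$$
For $\psi:\Omega\to[0,1]$, *marks with mean $\psi$* are variables $z_i\sim\operatorname{Ber}(\psi(W_i))$ that are independent given the inputs. Put
$$Q(\psi)=\sum_{h=0}^{\lambda-1}\mathbb E[\psi(W_0)\psi(W_h)].$$

### A.1 The achievable rate

The first lemma passes from hitting probabilities to second moments, in the manner of isocapacitary inequalities (Maz'ya, 1985).

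**Lemma A.1.** *Let $G\subseteq\Omega$, and suppose $\beta(A)\le t$ for all nonempty $A\subseteq G$. Then $Q(\psi)\le8t\,P\psi$ whenever $0\le\psi\le1_G$.*

*Proof.* Fix a nonempty $A\subseteq G$ and set
$$F^\pm(w)=\sum_{h=0}^{\lambda-1}\mathbb P(W_{\pm h}\in A\mid W_0=w),\qquad A^\pm=\{w\in A:F^\pm(w)>4t\}.$$
Apply the Markov property at the first visit to $A^+$ in $[1,\lambda]$, and count visits to $A$ in $[1,2\lambda-1]$. This gives
$$4t\operatorname{hit}(A^+)\le(2\lambda-1)P(A).$$
The reversed chain gives the same bound for $A^-$. If $A=A^+\cup A^-$, then $\operatorname{hit}(A)<\lambda P(A)/t$, contrary to the hypothesis.

So some $w\in A$ has both $F^+(w)\le4t$ and $F^-(w)\le4t$. For this $w$,
$$Q(1_A)-Q(1_{A\setminus\{w\}})\le P(w)\big(F^+(w)+F^-(w)\big)\le8tP(w).$$
Induction gives $Q(1_A)\le8tP(A)$ for all $A\subseteq G$. Since $\psi(w)\psi(w')\le\min\{\psi(w),\psi(w')\}$,
$$Q(\psi)\le\int_0^1Q(1_{\{\psi>\theta\}})\,d\theta\le8t\,P\psi.\qquad\square$$

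Correlations extend over $l$ lags, but $Q$ includes only $\lambda$ of them. We remove the others with a control variate learned on separate data, a standard Monte Carlo device (cf. Henderson & Glynn, 2002; Oates et al., 2017).

**Lemma A.2.** *Let $n\ge24l$ and $M=\lfloor n/12\rfloor$. Suppose we observe two independent stretches of $M$ consecutive windows, with marks of unknown mean $\psi$. There is an estimator $\hat m$ of $m=P\psi$ such that, for every $\psi$,*
$$\mathbb E(\hat m-m)^2\le C\,\frac{m+Q(\psi)}{n}.$$

*Proof.* Set $j=0$ if $l\le2\lambda$, and $j=l-\lambda$ otherwise. In both cases $1\le l-j\le2\lambda$. In the second case we also have
$$j\le\log_2n,\qquad l<2\log_2n.\tag{3}$$
Let $U_i$ consist of the oldest $j$ bits of $W_i$, and let $\bar\psi(u)=\mathbb E[\psi(W_0)\mid U_0=u]$. With primes denoting the second stretch, define
$$e(u)=\frac{2^j}{M}\sum_i z_i1\{U_i=u\},\qquad \hat m=\frac1M\sum_i\big(z_i'-e(U_i')\big)+2^{-j}\sum_ue(u).$$
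Put $\Delta=e-\bar\psi$. Then $\hat m-m=Z_1-Z_2$, where
$$Z_1=\frac1M\sum_i\big(z'_i-\bar\psi(U'_i)\big),\qquad Z_2=\frac1M\sum_i\Delta(U'_i)-2^{-j}\sum_u\Delta(u).$$

**The term $Z_1$.** Drop the primes, and let $\mathcal F_i$ be generated by the inputs and marks up to time $i$. Then
$$a_i:=\bar\psi(U_i)=\mathbb E[z_i\mid\mathcal F_{i-l+j}].$$
Hence the centered variables $z_i-a_i$ are orthogonal at lags of at least $2\lambda$.

On a block of at most $\lambda$ consecutive positions, let $X=\sum z_i$ and $Y=\sum a_i$. Expanding the square gives
$$\mathbb EX^2\le\lambda\big(m+2Q(\psi)\big).\tag{4}$$
The partial sum $Y_i$ of $Y$ through position $i$ is $\mathcal F_{i-l+j}$-measurable. As in the dual form of Doob's inequality,
$$\mathbb EY^2\le2\sum_i\mathbb E[a_iY_i]=2\sum_i\mathbb E[z_iY_i]\le2\,\mathbb E[XY].$$
Thus $\|Y\|_2\le2\|X\|_2$, and so $\mathbb E(X-Y)^2\le9\,\mathbb EX^2$.

Cut the stretch into at most $2M/\lambda$ blocks of length $\lambda$, the last possibly shorter. Block sums of $z_i-a_i$ are orthogonal when their indices differ by at least three. Therefore
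$$\mathbb EZ_1^2\le90\,\frac{m+2Q(\psi)}{M}.$$

**The term $Z_2$.** This vanishes if $j=0$, so assume (3). Let $\Delta_r$ be the average of $\Delta$ given the first $r$ bits of its argument, and let $\|\cdot\|$ denote the $L^2$ norm under the uniform law.

Condition on the first stretch. For fixed $r$, the variables $(\Delta_r-\Delta_{r-1})(U_i')$ are martingale differences in $i$, each with second moment at most $\|\Delta_r\|^2$. Their averages sum over $r$ to $Z_2$. By Minkowski's inequality,
$$(\mathbb EZ_2^2)^{1/2}\le M^{-1/2}\sum_{r=1}^j\big(\mathbb E\|\Delta_r\|^2\big)^{1/2}.\tag{5}$$

Let $V_i$ consist of the oldest $r$ bits of $W_i$. Since $\mathbb Ee=\bar\psi$,
$$\mathbb E\|\Delta_r\|^2=\frac{2^r}{M^2}\sum_{v\in\{0,1\}^r}\operatorname{Var}\Big(\sum_iz_i1\{V_i=v\}\Big).$$
Covariances vanish at lags $h\ge l$. At a lag $0\le h<l$, their sum over $v$ is at most
$$\mathbb E\big[z_i1\{V_{i-h}=V_i\}\big]\le m\,2^{-\min\{h,r\}},$$
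because the first $\min\{h,r\}$ bits of $V_{i-h}$ are independent of $(W_i,z_i)$. Summing over lags gives $\mathbb E\|\Delta_r\|^2\le m(3\cdot2^r+2l)/M$. By (5) and (3),
$$\mathbb EZ_2^2\le\frac{Cm(2^j+j^2l)}{M^2}\le\frac{Cm}{n}.\qquad\square$$

*Proof of Thm. 3.1.*

**Case $n<24l$.** Here $K\ge\lambda\ge\max\{1,l-\log_2(24l)\}\ge cn$. The predictor $f\equiv1/2$ has error at most $\log2$, which suffices.

**Case $n\ge24l$.** We bound the contribution of each state $s$ by $C\epsilon$, where $\epsilon=\tau_s/n$. If $\tau_s<1$, then (1) gives $\pi_s\le\epsilon$, and we take $f_s=1/2$. Now suppose $\tau_s\ge1$.

Choose $B\subseteq\Omega_s$ maximal under inclusion subject to
$$\operatorname{hit}(B)\le\frac{\lambda P(B)}{2\tau_s}.$$
The empty set satisfies this condition. If $B$ is nonempty, then $\beta(B)>\tau_s$, so the definition of $\tau_s$ forces $P(B)\le\epsilon$. By subadditivity of $\operatorname{hit}$ and maximality, every nonempty $A\subseteq\Omega_s\setminus B$ has $\beta(A)<2\tau_s$. The set $B$ does not depend on the source.

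For $v\in\{0,1\}$, use the marks $z_i=1\{W_i\in\Omega_s\setminus B,\ y_i=v\}$ and write $m=\mathbb Ez_i$. Lemmas A.1 and A.2 give an estimator with mean squared error at most $C\epsilon m$.

The data contain twelve consecutive stretches of length $M\ge2l$, and the six odd-numbered ones are independent. They supply three independent copies of the estimator. By Chebyshev's inequality, their median $\tilde m$ satisfies
$$\mathbb E(\tilde m-m)^2\le C\epsilon m,\qquad \mathbb P(\tilde m<m/2)\le C(\epsilon/m)^2\quad(m>0).\tag{6}$$

Set $q_v=\max\{\tilde m,0\}+\epsilon$ and $r_v=\mathbb P(s_0=s,y_0=v)$. Since $m\le r_v\le m+\epsilon$,
$$\mathbb E(r_v-q_v)^2\le C\epsilon(m+\epsilon).$$
We claim that $\mathbb E\,d(r_v\|q_v)\le C\epsilon$. If $m\le\epsilon$, this follows from $q_v\ge\epsilon$. If $m>\epsilon$, the event $\{\tilde m\ge m/2\}$ contributes at most $C\epsilon$, because $q_v\ge m/2$ there. On its complement $d(r_v\|q_v)\le4m^2/\epsilon$, and (6) again bounds the contribution by $C\epsilon$.

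Finally, take $f_s=q_1/(q_0+q_1)$. The identity
$$d(r_0\|q_0)+d(r_1\|q_1)=\pi_sD(p_s\|f_s)+d(\pi_s\|q_0+q_1)$$
shows that state $s$ contributes at most $C\epsilon$ in expectation. Summing over $s$ completes the proof. $\square$

### A.2 The converse

We need to cut a set into small pieces without breaking its bursts. For this we use the random minimizers of Schleimer et al. (2003) and Roberts et al. (2004).

**Lemma A.3.** *Let $L$ and $b$ be integers with $2\le2b\le L$. Put $j=L-2b+1$ and $\eta=4b^22^{-j}$. There is a set $E_0\subseteq\{0,1\}^L$ of probability at most $\eta$, and a random partition of its complement into cells of probability at most $\eta$, with the following property. In every fixed binary string, any $\lambda$ consecutive subwords of length $L$ meet at most $4+2\lambda/b$ cells in expectation.*

*Proof.* A word of length $L$ has $2b$ subwords of length $j$. Let $E_0$ contain the words in which two of these coincide. A given pair coincides with probability $2^{-j}$, even if it overlaps, since each bit of the later subword is prescribed by earlier bits. So $E_0$ has probability at most $\eta$.

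Order $\{0,1\}^j$ uniformly at random, and classify each word outside $E_0$ by its least subword. Each cell has probability at most $2b\,2^{-j}\le\eta$.

The given $\lambda$ consecutive words contain $\lambda+2b-1$ subword positions. Suppose position $p$ supplies the minimum of a word outside $E_0$. Then the subwords at $p,\dots,p+b-1$, or those at $p-b+1,\dots,p$, are distinct and have their minimum at $p$. This has probability at most $2/b$. Summing over $p$ proves the claim. $\square$

**Lemma A.4.** *Let $A\subseteq\Omega$ be nonempty and put $t=\min\{nP(A),\beta(A)\}$. There is a function $0\le\psi\le1_A$ with $P\psi\ge t/(448n)$ whose marks satisfy*
$$\mathbb P(z_1=\dots=z_n=0)\ge\tfrac12 .$$

*Proof.*

**Case $t<224$.** Take $\psi=\frac12\min\{1,1/(nP(A))\}\,1_A$. Then $t/448\le nP\psi\le1/2$, and the union bound applies.

**Case $t\ge224$.** By (1), $\lambda\ge224$. Apply Lemma A.3 with $L=l$ and $b=\lfloor\lambda/4\rfloor\ge\lambda/5$. Since $\lambda<l-\log_2n+1$,
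$$\eta\le\frac{\lambda^22^{-\lambda/2}}{4n}\le\frac1n.\tag{7}$$
The set $A'=A\setminus E_0$ therefore has $P(A')\ge P(A)/2\ge t/(2n)$. The partition cuts it into nonempty pieces $A_u$, each of probability at most $1/n$.

For each fixed input, $W_1,\dots,W_\lambda$ meet at most 14 pieces on average over the partition. They meet none unless they meet $A$. Hence some partition satisfies
$$\sum_u\operatorname{hit}(A_u)\le14\operatorname{hit}(A)\le\frac{28\lambda}{t}P(A').$$

Sort its pieces by increasing $\operatorname{hit}(A_u)/P(A_u)$. Let $H$ be the shortest initial union with $P(H)\ge t/(224n)$. The last piece has probability at most $1/n\le t/(224n)$, so $P(H)\le t/(112n)$. By the sorting,
$$\operatorname{hit}(H)\le\frac{28\lambda}{t}P(H)\le\frac{\lambda}{4n}.$$
At most $2n/\lambda$ blocks of length $\lambda$ cover $[1,n]$. So the training windows meet $H$ with probability at most $1/2$, and we take $\psi=1_H$. $\square$

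*Proof of Thm. 3.2.* We use Assouad's method. For each state, apply Lemma A.4 to a set attaining $\tau_s$, and call the resulting function $\psi_s$. Draw independent fair bits $\sigma_s$ and use the source $\phi=\sum_s\sigma_s\psi_s$. Generate its labels as $y_i=\sigma_{s_i}z_i$, where the marks $z_i$ have mean $\sum_s\psi_s$.

Let $G_s$ be the event that every training mark in state $s$ is zero. It is independent of the bits $\sigma$ and has probability at least $1/2$. On $G_s$, changing $\sigma_s$ leaves the training data unchanged, while $p_s$ switches between $0$ and $p=P\psi_s/\pi_s$. For every $f\in[0,1]$,
$$D(0\|f)+D(p\|f)\ge2f-p+p\log(p/f)\ge p\log2,$$
since the middle expression is minimized at $f=p/2$. Averaged over $\sigma$, the expected error of any learner is therefore at least
$$\frac{\log2}{4}\sum_sP\psi_s\ge\frac{\log2}{1792}\cdot\frac Kn.\qquad\square$$

### A.3 Markov inputs

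*Proof of Thm. 3.3.* The windows are still Markov in both directions, so (1), (2) and Lemma A.1 hold unchanged.

For the converse, replace $2^{-j}$ by $\rho^j$ in Lemma A.3. This bounds both the probability of a given subword and the probability that two subwords coincide. In Lemma A.4 we have $j\ge l/2$, so $\eta\le l^2n^{-3}\le1/n$. This replaces (7), and the rest of the proof is the same.

For achievability, the case $n<24l$ follows from $K\ge l$. For $n\ge24l$, we need only recover the error bound of Lemma A.2 and (6). Put
$$\gamma_r=\max_{a,b}\left|\frac{T^r(a,b)}{\nu(b)}-1\right|.$$
This sequence is nonincreasing. It is also submultiplicative, because $T^{r+r'}-\Pi=(T^r-\Pi)(T^{r'}-\Pi)$, where every row of $\Pi$ is $\nu$. For $h\ge2l$, the marks thus satisfy
$$|\operatorname{Cov}(z_0,z_h)|\le\gamma_{h-l+1}\,m^2\le2^{1-\lfloor h/l\rfloor}m^2 .$$
These bounds sum to $lm^2$, which is at most $m+2Q(\psi)$ by (4) and Jensen's inequality.

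Let $\hat m$ be the plain average of the marks on one stretch, and cut the stretch into blocks of length $l$. Use (4) for pairs of blocks whose indices differ by at most two, and the covariance bound for the others. This gives $\operatorname{Var}\hat m\le C(m+Q(\psi))/n$.

The inputs of distinct odd-numbered stretches are at least $l$ steps apart. Events determined by two such stretches therefore have joint probability at most $3/2$ times the product of their probabilities. This gives (6). $\square$

## B Understanding State Functions and Training

### B.1 State functions

*Proof of Cor. 3.4.* By Thms. 3.1 and 3.2, it suffices to evaluate $K$. The Markov property at the first visit to a set gives
$$\tau_s\le\max_{w\in\Omega_s}\sum_{h=0}^{\lambda-1}\mathbb P(s_h=s\mid W_0=w).\tag{8}$$
The terms with $h\ge k$ equal $\pi_s$.

**Upper bound in (c).** State $s$ contains $a_s=2^k\pi_s$ words of length $k$. For $h<k$, the term in (8) is at most $\min\{1,a_s2^{-h}\}$. Hence
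$$\tau_s\le\log_2a_s+3+\lambda\pi_s .$$
The function $x(\log_2(2^k/x)+3)$ increases on $[1,2^k]$, so Jensen's inequality gives $K\le3S\kappa+\lambda$. Combining this with (2) proves the upper bound.

**Part (a).** The upper bound is the case $S=2^k$, $\kappa=1$. The lower bound follows from (2).

**Lower bound in (c).** Put $\mu=\min\{\kappa,\lambda\}$. Since $K\ge\lambda$ always holds, it suffices to find a state function with $K\ge c\min\{n,S\mu\}$. If $\mu<20$, use the last $\lfloor\log_2S\rfloor$ inputs and apply (2).

Otherwise apply Lemma A.3 to the last $k$ inputs, with $b=\lfloor\mu/4\rfloor\ge\mu/5$. Then
$$\eta\le\frac{\mu^22^{-\mu/2}}{4S}\le\frac1{8S}.$$
Fix a partition whose cells have total hitting probability at most $4+2\lambda/b\le14\lambda/\mu$. Place the cells one at a time into the lightest of $S$ bins $A_1,\dots,A_S$. The bin probabilities differ by at most $\eta$, so each is at least $3/(4S)$. Use the bins as states, assigning $E_0$ to any one state.

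At least half of the bins have $\operatorname{hit}(A_s)\le28\lambda/(\mu S)$, and hence $\beta(A_s)\ge\mu/40$. Therefore
$$K\ge\frac S2\min\Big\{\frac{3n}{4S},\frac{\mu}{40}\Big\}.$$

**Part (b).** Now put $\mu=\min\{k,\lambda\}$. For $1\le h<k$ and given $W_0$, the state $s_h$ is a constant plus a $\operatorname{Bin}(h,1/2)$ variable. Its point probabilities are at most $h^{-1/2}$. By (8), $\tau_s\le3\sqrt\mu+\lambda\pi_s$, which proves the upper bound.

If $\mu<8$, the lower bound follows from (2) and $n\ge2^k$. Otherwise let $b=2\lfloor\mu/8\rfloor$, so that $\mu/8\le b\le\mu/4$. For each $1\le a\le k-b-1$, consider the word $u=1^a0^{k-b-a}$. Let $A$ be the set of windows whose last $k$ bits contain $u$ and have sum $s=a+b/2$.

Two occurrences of $u$ cannot overlap, and $u$ is longer than $k/2$. So it occurs at most once in $k$ bits, and
$$P(A)=(b+1)\,2^{b-k}\binom{b}{b/2}2^{-b}\ge2^{b-k}\sqrt{b/2}.$$
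A union bound over the positions of $u$ gives $\operatorname{hit}(A)\le(\lambda+b)2^{b-k}\le2\lambda\,2^{b-k}$. Thus both $nP(A)$ and $\beta(A)$ are at least $\frac12\sqrt{b/2}$. There are at least $k/2$ such states, so $K\ge ck\sqrt\mu$. Together with $K\ge\lambda$, this proves (b). $\square$

### B.2 Training by counting

*Proof of Prop. 3.5.* Fix $k$ and $l$. For a bounded, centered, stationary and finitely dependent sequence, the partial sums divided by $\sqrt n$ converge in law to a normal distribution with their limiting variance (Hoeffding & Robbins, 1948). Together with $N(s)/n\to\pi_s$, this gives
$$\sqrt n\sum_s\pi_s(f_s-p_s)=\frac1{\sqrt n}\sum_{i=1}^n(y_i-p_{s_i})+o_{\mathbb P}(1)\ \Longrightarrow\ \mathcal N(0,\sigma^2),$$
where $\sigma^2$ is the limiting variance of the normalized sum.

Put $\chi_i=2x_i-1$ and $\Sigma_r=\sum_{h=0}^{r-1}\chi_{-h}$. Apply Cauchy–Schwarz to the covariance of that sum with $n^{-1/2}\sum_{i=1}^n\chi_i$, and let $n\to\infty$. We obtain
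$$\sigma\ge\mathbb E[(y_0-p_{s_0})\Sigma_l]=\tfrac12\mathbb E|\Sigma_l|-\mathbb E[(p_{s_0}-\tfrac12)\Sigma_k]\ge\tfrac12\sqrt{l/3}-\tfrac12\sqrt k .$$
Here $\mathbb E|\Sigma_l|\ge\sqrt{l/3}$ follows from Hölder's inequality, $\mathbb E\Sigma_l^2=l$ and $\mathbb E\Sigma_l^4\le3l^2$. Since $l\ge12k$, we have $\sigma^2\ge l/48$.

The inequalities of Pinsker and Jensen give $\mathcal E(f)\ge2\big(\sum_s\pi_s(f_s-p_s)\big)^2$. Fatou's lemma for convergence in law then yields
$$\liminf_{n\to\infty} n\,\mathbb E\,\mathcal E(f)\ge2\sigma^2\ge l/24.\qquad\square$$

### B.3 Unknown source order

*Proof of Prop. 3.6.* Apply Lemma A.4 to $A=\Omega$, for which $t=\lambda$. It gives a source $\psi$ with $p=P\psi\ge\lambda/(448n)$ whose training labels all vanish with probability at least $1/2$.

On the source $\phi\equiv0$ we have $\mathbb Ef\le\mathbb ED(0\|f)\le a/n$. So $f\le4a/n$ with probability at least $3/4$.

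Run the learner on both sources with the same inputs and internal randomness. With probability at least $1/4$ both events occur, and then its error on $\psi$ is at least
$$d(p\|f)\ge p\log\frac{pn}{4ea}.$$
The error is always nonnegative, so taking expectations proves the claim. $\square$
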